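# Nearly Tight Time Bounds under SETH for Rolling Stock Circulation with a Fixed Number of Trains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Train units are expensive, so a railway operator wants to cover its timetable with a fleet that is as cheap as possible. Alfieri, Groot, Kroon and Schrijver showed that such a fleet can be found in time polynomial in the number $n$ of trips, provided that the number of trains, the number $s$ of stations, the number $k$ of unit types and the maximum train length are fixed. This paper studies the *degree* of the polynomial. With these four parameters fixed and $s\ge2$, we find a cheapest fleet in time $\tilde O(n^{sk-1})$, and we decide whether a given fleet suffices in time $\tilde O(n^{(s-1)k})$. Suppose that the order of the units is taken into account and that the Strong Exponential Time Hypothesis (SETH) holds. Then, for all $s,k\ge2$, the second exponent is optimal and the first cannot be reduced below $sk-2$. The lower bounds need only two passenger classes and a single train of at most seven units, or three units if $k\ge4$.

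## 1 Introduction

An operator of passenger trains adapts its capacity to the demand by coupling and uncoupling train units. Only the ends of a train are accessible during a short stop. A plan must therefore keep track of both the order of the units in the trains and the inventories in the stations.

Alfieri et al. [3] proved that minimizing the fixed costs of the fleet is NP-hard. Their Theorem 2 states that the problem becomes polynomial once the numbers of trains, stations and types and the maximum train length are fixed. Its proof uses a network whose nodes record all compositions and all inventories, and they point out that this network is too large to be useful. One may hope that a better algorithm avoids enumerating the inventories, at least for one short train.

We show that, under SETH, little can be saved. The table gives the bounds for fixed parameters with $s,k\ge2$ and any $\varepsilon>0$. The notation $\tilde O$ hides powers of $\log n$. No exponent is stated in [3], so the first column of bounds comes from counting the nodes of the network.

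| Problem | Network of [3] | Achieved here | Impossible under SETH |
|---|---|---|---|
| Given fleet | $O(n^{(s-1)k+1})$ | $\tilde O(n^{(s-1)k})$ | $O(n^{(s-1)k-\varepsilon})$ |
| Cheapest fleet | $O(n^{sk+1})$ | $\tilde O(n^{sk-1})$ | $O(n^{sk-2-\varepsilon})$ |

Thus the exponent in the theorem of Alfieri et al. can be lowered by two, but under SETH not by more than three. For a given fleet the exponent is determined exactly. The upper bounds hold whether or not the order of the units is taken into account. The lower bounds concern the model with order.

The lower bounds rest on one observation. The cyclic order of the units in a train can store a bit, and this bit can steer arbitrarily many units from one station to another without being lost.

Section 2 defines the problems, and Section 3 discusses earlier work. Section 4 shows how one train executes a simple kind of program. Section 5 derives the lower bounds, Section 6 gives the algorithm, and Section 7 concludes.

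## 2 Problem description

### 2.1 Circulations

We use Model 2 of [3]. There are stations $1,\dots,s$ and unit types $1,\dots,k$. A unit of type $j$ has a length, a first and a second class capacity, and a fixed cost $F_j\ge0$. Each train carries out a given sequence of trips, and there are $n$ trips in total. As in [3], arrivals and departures occur at distinct times.

A *composition* is a word over $\{1,\dots,k\}$, and its *content* is the multiset of its letters. A *circulation* consists of a composition for each trip and an initial inventory $y^0_{ij}\ge0$ of type $j$ at station $i$. It must satisfy three conditions.

1. Each composition meets the demands of its trip in both classes and respects the maximum train length.
2. Consecutive compositions of a train form a permitted transition.
3. For each station and type, the initial inventory plus the arrived units minus the departed units is never negative.

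As in [3], there is no condition on the final inventories. The fleet has $y_j=\sum_i y^0_{ij}$ units of type $j$.

**Minimum Fleet** asks for a circulation that minimizes $\sum_jF_jy_j$. This is the problem of Theorem 2 in [3].

**Given Fleet** asks whether there is a circulation that respects given upper bounds on $y_1,\dots,y_k$.

### 2.2 Elementary instances

Let $s,k\ge2$, and let $L=7$. If $k\ge4$, we also allow $L=3$. An instance is *elementary* if it has the following form.

- One train runs up and down the line $1,\dots,s$ on a cyclic timetable. It starts at station 1 and stops at every station.
- All units have the same length and have fixed cost 1. The maximum train length is $L$ units on every trip.
- A unit of type $j$ has $8^{k+1}-8^j$ first class seats and $8^{k+1}+8^j$ second class seats.
- At a stop, one may couple units to the front of the incoming train or uncouple units from the rear of the leaving train, but not both.

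The last item is the shunting rule described in [3], applied at every station. For fixed $s$, $k$ and $L$, an elementary instance is just a list of passenger demands.

We draw station 1 on the left and write compositions from left to right as they stand on the track. A change of direction at a terminal then leaves the word unchanged.

## 3 Related literature

Schrijver [10] studies the minimum circulation of train units without regard to their order. For one type this is a network flow problem. Alfieri et al. [3] add the order and prove the two results mentioned above. Their hardness proof lets the numbers of trains and types grow. Grimm et al. [5] prove strong NP-hardness of a more general scheduling problem, even for one type. These hardness results do not bound the degree of the polynomial when all four parameters are fixed, and we know of no earlier result that does.

Inventories resemble the counters of a vector addition system with states. For coverability with $d$ linearly bounded counters, Künnemann et al. [8] prove a lower bound of $n^{d-2-o(1)}$ under the 3-uniform hyperclique hypothesis. In their setting the control graph is part of the input, whereas our train has only a constant number of compositions.

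We borrow several techniques. Theorem 1 uses the lower bound of Abboud et al. [1] for Subset Sum. Theorem 2 starts directly from SETH [7] and splits the variables into blocks, as in Pătraşcu and Williams [9]. It also bounds many nonnegative slacks by one condition on their sum, an idea familiar from counter systems such as those of Czerwiński and Orlikowski [4].

Our algorithm adapts the method of Ahmad et al. [2] for stencil computations, which treats the interior of a grid by fast Fourier transforms and its boundary by recursion. The circulation itself is recovered by the halving method of Hirschberg [6].

The main new ingredients are the simulation in Section 4 and the reduction in Section 5.2, which uses the unknown fleet itself to store a truth assignment.

## 4 Model formulation

### 4.1 Definitions and notation

A *cell* is a pair $c=(i,j)$ of a station and a type. Its unit vector in $\mathbb Z^{sk}$ is written $e_c$ or $e_{ij}$. Relocations of units are the vectors of the lattice

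$$\Lambda=\Big\{z\in\mathbb Z^{sk}:\ \sum_i z_{ij}=0\text{ for all }j\Big\},$$

which has rank $(s-1)k$. For each cell $c$, fix another cell $c'$ of the same type and put $p_c=e_c-e_{c'}\in\Lambda$.

A *program* acts on a *mode* $\mu\in\{0,1\}$ and a *position* $z\in\Lambda$, both initially zero. It is a sequence of instructions of three kinds.

- $\mathrm{add}(u_0,u_1)$, with $u_0,u_1\in\Lambda$, adds $u_\mu$ to $z$. We abbreviate $\mathrm{add}(u,u)$ to $\mathrm{add}(u)$.
- $\mathrm{switch}$ either does nothing or changes the mode from 0 to 1.
- $\mathrm{reset}$ can be executed only in mode 1, and changes the mode to 0.

A *run* is an execution of all instructions. Its *requirement* $\rho_c$ is the maximum of $-z_c$ over the initial position and the positions after all instructions. The size $|\Pi|$ of a program $\Pi$ is the number of its instructions plus the sum of the 1-norms of its vectors.

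### 4.2 Enforcing shunting movements

In an elementary instance, every unit has $16\cdot8^k$ seats. We use two kinds of demand.

The *exact demand* of a multiset $U$ of $L$ types equals the capacities of $U$. A composition that meets it has $L$ units and meets it with equality in both classes. Its sum of the numbers $8^j$ therefore equals that of $U$. Since $L<8$, its content is $U$.

The *light demand* is $7(L-1)8^k$ in each class. Any $L-1$ or $L$ units meet it. Fewer units do not, because $16(L-2)<14(L-1)$.

An *operation* consists of two round trips. One of its trips, neither the first nor the last, has the light demand. The earlier trips have the exact demand of a multiset $U$, and the later trips have that of a multiset $U'$. The *effect* of an operation is the change in the numbers of units parked at the stations.

Every shunting movement changes the length of the train. Hence nothing happens between two trips with $L$ units. Suppose that the light trip runs from $i$ to $i+1$ and has $L-1$ units. Then the leftmost unit was uncoupled at $i$, and a new rightmost unit is coupled at $i+1$. This gives two operations.

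- If $U'$ arises from $U$ by replacing $a$ by $b\ne a$, the light trip must have $L-1$ units. This operation, $R_i(a,b)$, requires a word $aV$ and turns it into $Vb$, with effect $e_{ia}-e_{i+1,b}$.
- If $U'=U$, we obtain an *optional rotation* $S_i$. It either does nothing or turns $aV$ into $Va$, with effect $e_{ia}-e_{i+1,a}$, whatever the first letter $a$ is.

Letting the light trip run from $i+1$ to $i$ gives the inverses $R_i(a,b)^{-1}$ and $S_i^{-1}$, in which input and output are exchanged and the effect is negated. We omit the index when $i=1$.

A *gadget* is a sequence of operations with matching contents. An *outcome* of a gadget on an input word is a possible output word together with the total effect. The inverse gadget consists of the inverse operations in reverse order. A gadget is *rigid* if each input has at most one outcome and distinct inputs have distinct outputs. Inverses and concatenations of rigid gadgets are rigid.

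For each type $a$, fix a type $\bar a\ne a$. For a word $P=P_1\cdots P_r$ with $r\le L$, define

$$\mathrm{out}(P)=R(P_1,\bar P_1),\dots,R(P_r,\bar P_r),\qquad \mathrm{test}(P)=\mathrm{out}(P),\ \mathrm{out}(P)^{-1}.$$

The test has an outcome exactly when its input starts with $P$. It then returns the input with effect zero.

Finally, $\mathrm{seek}_i(P)$ consists of $L-1$ copies of $S_i$ followed by $\mathrm{test}(P)$. If $P$ occurs exactly once in the input, read cyclically, then there is exactly one outcome: the word is rotated by at most $L-1$ steps until it starts with $P$.

### 4.3 Storing a bit in the order of the units

Put $\delta=e_{11}-e_{21}$.

**Lemma 1.** *There are distinct words $Z_0,Z_1$ of length $L$ with equal content, and gadgets whose outcomes on these two words are exactly as follows. The number of operations in each gadget is bounded by an absolute constant.*

*(a) For each $\mu\in\{0,1\}$, type $j$, station $i<s$ and choice of sign, there is a gadget that returns its input. Its effect is $\pm L(e_{ij}-e_{i+1,j})$ on $Z_\mu$ and zero on $Z_{1-\mu}$.*

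*(b) There is a gadget that either returns its input with effect zero, or turns $Z_0$ into $Z_1$ with effect $\delta$.*

*(c) There is a gadget that turns $Z_1$ into $Z_0$ with effect $-\delta$ and has no outcome on $Z_0$.*

**Proof.** First let $L=7$, and take $Z_0=1111112$ and $Z_1=1111121$.

For (b), use $S,\mathrm{test}(11111)$. Rotating $Z_0$ gives $Z_1$, while rotating $Z_1$ gives a word that fails the test. For (c), use $\mathrm{test}(Z_1),S^{-1},\mathrm{test}(Z_0)$. Part (a) takes three steps.

*Step 1: rewriting the first five letters.* For any two words $P,P'$ of length five, we construct a rigid gadget that turns $P12$ into $P'12$ and $P21$ into $P'21$. It suffices to change one letter, say from $a$ to $b\neq a$ in position $r$. Let $P^-=P_1\cdots P_{r-1}$ and consider

$$\mathrm{test}(P),\quad \mathrm{out}(P^-),\quad R(a,b),\quad S^{-1},\quad \mathrm{out}(P^-)^{-1},\quad \mathrm{test}(P').$$

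If the optional rotation is performed, the result is as required. Suppose that it is skipped. For $r\ge2$, the next operation needs the last letter to be $\bar P_{r-1}$, but this letter is $b$. For $r=1$, the final test needs the first letter to be $b$, but this letter is $P_2$.

So the gadget works unless $b$ equals one exceptional letter, namely $\bar P_{r-1}$ or $P_2$. This letter does not depend on the letter in position $r$. If $b$ is exceptional, then $a$ is not, and we use the inverse of the gadget that changes $b$ into $a$.

*Step 2: rotating in one mode only.* For type $j$, choose words $P,E_0,E_1$ from the table below. Each occurs exactly once in each of the cyclic words $P12$ and $P21$. The last two columns give their starting positions.

| Type | $P$ | $E_0$ | $E_1$ | Positions in $P12$ | Positions in $P21$ |
|---|---|---|---|---|---|
| $j\ne2$ | $21j12$ | $212$ | $22$ | $1,5,7$ | $1,6,5$ |
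| $j=2$ | $12221$ | $11$ | $121$ | $1,5,6$ | $1,7,5$ |

Regard $P12$ as mode 0 and $P21$ as mode 1. In mode $\mu$, the cyclic order of the three words is $P,E_\mu,E_{1-\mu}$. Therefore the gadget

$$\mathrm{test}(P),\quad \mathrm{seek}_i(E_{1-\mu}),\quad \mathrm{seek}_i(E_\mu),\quad \mathrm{seek}_i(P)$$

performs two full rotations in mode $\mu$ and one in the other mode. The gadget

$$\mathrm{test}(P),\quad \mathrm{seek}_i(E_0),\quad \mathrm{seek}_i(P)$$

performs one full rotation in both modes. Both gadgets are rigid and return their input. The first, followed by the inverse of the second, has the effect of one full rotation in mode $\mu$ and effect zero in the other mode.

Precede this by the gadget of Step 1 that rewrites $11111$ into $P$, and follow it by the inverse of that gadget. The effects of the two rewritings cancel.

*Step 3: isolating one type.* Let $f_1,\dots,f_k$ be the unit vectors of $\mathbb Z^k$. A full rotation moves the content of the train from station $i+1$ to station $i$. For the words in the table, this content is $g_j=3f_1+3f_2+f_j$. Since

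$$7g_j-3g_1-3g_2=7f_j,$$

concatenating thirteen gadgets of Step 2 or their inverses proves (a) for $L=7$.

Now let $L=3$ and $k\ge4$, and take $Z_0=312$ and $Z_1=321$. For $x\notin\{a,b\}$, the rigid gadget $R(a,x),R(b,x)^{-1}$ changes the first letter from $a$ to $b$. Its effect does not depend on the other letters. For (b) and (c), change the first letter to 1, treat the words $112$ and $121$ as above with $\mathrm{test}(1)$ in place of $\mathrm{test}(11111)$, and change the first letter back.

For distinct letters $a,b,c$, the rigid gadget $\mathrm{test}(a),\mathrm{seek}_1(b)$ turns the pair $abc,acb$ into the pair $bca,bac$. So any letter can be brought to the left and replaced by an absent one. In at most three replacements we reach a pair $abc,acb$ with any prescribed set of three types. Step 2 applies to this pair with $P=a$, $E_0=b$ and $E_1=c$, after which we undo the replacements.

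Finally, take four types including $j$. The three triples that contain $j$, minus twice the remaining triple, sum to $3f_j$. This proves (a) for $L=3$. □

### 4.4 From programs to circulations

**Lemma 2.** *From a program $\Pi$ one can construct an elementary instance with $O(s^3k|\Pi|)$ trips and an integer $K$ such that the following hold for all integers $\beta,\beta_1,\dots,\beta_k$.*

*(a) Some run has $\sum_c\rho_c\le\beta$ if and only if some circulation costs at most $(L\beta+1)K$.*

*(b) Some run has $\sum_i\rho_{ij}\le\beta_j$ for all $j$ if and only if some circulation has $y_j\le(L\beta_j+1)K$ for all $j$.*

*The construction takes time polynomial in $s$, $k$ and $|\Pi|$, and nearly linear in $|\Pi|$ for fixed $s$ and $k$.*

**Proof.** Start with $\mathrm{test}(Z_0)$, and represent mode $\mu$ by $Z_\mu$. Replace switch and reset by the gadgets (b) and (c) of Lemma 1.

For $\mathrm{add}(u_0,u_1)$, treat $\mu=0$ and $\mu=1$ in turn. Write $Ku_\mu$ as a sum of $K\|u_\mu\|_1/2$ vectors $e_{ij}-e_{i'j}$, where $u_\mu$ is positive in cell $(i,j)$ and negative in cell $(i',j)$. For each summand, use at most $s-1$ gadgets (a) to move $L$ units from $i'$ to $i$ in mode $\mu$. The partial sums are monotone in every coordinate.

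Every choice of compositions that satisfies conditions 1 and 2 of Section 2.1 now determines a run, and every run arises in this way. After each instruction, the total effect so far is $LKz+\mu\delta$. During an instruction, each coordinate stays within an absolute constant of the interval between its values before and after that instruction.

For given compositions, the least possible $y^0_c$ is the largest net withdrawal of parked units from cell $c$, plus at most $L$ units for the first composition. Hence

$$|y^0_c-LK\rho_c|\le\gamma$$

for an absolute integer constant $\gamma$. Choose $K=\gamma sk$. Summed over any set of cells, the error is then at most $K$. Both claims follow, because $L(\beta+1)K-K>(L\beta+1)K$. Each operation has $4(s-1)$ trips, which gives the stated size. □

## 5 Computational complexity

SETH states that for every $\varepsilon>0$ there is an $r$ such that satisfiability of $r$-CNF formulas with $v$ variables cannot be decided in time $O(2^{(1-\varepsilon)v})$.

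### 5.1 Circulating a given fleet

We use the following problem.

**Subset Sum**

*Instance:* A positive integer $T$ and $m$ positive integers not exceeding $T$.

*Question:* Does some subset of the $m$ integers have sum $T$?

Abboud et al. [1] prove the following. Under SETH, for every $\varepsilon>0$ there is an $\alpha>0$ such that Subset Sum cannot be solved in time $O(T^{1-\varepsilon}2^{\alpha m})$. In particular, time $T^{1-\varepsilon}m^{O(1)}$ is impossible.

**Theorem 1.** *Fix $s,k\ge2$ and $\varepsilon>0$. Under SETH, Given Fleet cannot be solved in time $O(n^{(s-1)k-\varepsilon})$, even on elementary instances.*

**Proof.** Put $d=(s-1)k$, and identify $\Lambda$ with $\mathbb Z^d$ through the coordinates at stations $1,\dots,s-1$. We first consider the question whether a subset of given vectors $v_1,\dots,v_m\in\Lambda$ sums to a given $\tau\in\Lambda$.

Let $H=\|\tau\|_1+\sum_r\|v_r\|_1$, with norms taken in $\mathbb Z^{sk}$. A *probe* consists of $\mathrm{add}(-Hp_c),\mathrm{add}(Hp_c)$ for each cell $c$ in turn. Take the following program.

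1. Perform a probe.
2. For $r=1,\dots,m$, perform $\mathrm{switch},\ \mathrm{add}(0,v_r),\ \mathrm{switch},\ \mathrm{reset}$.
3. Perform $\mathrm{add}(-\tau)$ and another probe.

A run selects an arbitrary subset of the vectors. Its final position $z^*$ is their sum minus $\tau$. Between the probes, all coordinates are at least $-H$. Therefore

$$\rho_c=H+\max(0,-z_c^*).$$

The only nonnegative vector in $\Lambda$ is zero. Hence $\sum_i\rho_{ij}\le sH$ holds for all $j$ exactly when $z^*=0$. Lemma 2(b) turns the question into an elementary instance of Given Fleet with $O(H+m)$ trips.

Now take an instance of Subset Sum, and let $N=\lfloor T^{1/d}\rfloor+1$. Let $v_r$ be the vector of the $d$ digits of the $r$th integer in base $N$, and let $T_0,\dots,T_{d-1}$ be the digits of $T$. A subset has sum $T$ exactly when its digit vectors sum to a vector of the form

$$\tau_h=T_h+N\kappa_{h+1}-\kappa_h\qquad(0\le h<d),$$

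with carries $\kappa_0=\kappa_d=0$ and $\kappa_h\in\{0,\dots,m\}$.

Trying all carries gives $(m+1)^{d-1}$ instances with $O(mN)$ trips each. We may assume that $\varepsilon<1$. An algorithm with running time $O(n^{d-\varepsilon})$ would then solve Subset Sum in time $T^{1-\varepsilon/d}m^{O(1)}$, which contradicts [1]. □

With zero-one vectors $v_r$ and an all-ones target, the vector question is Exact Cover. Moreover, $z^*=0$ is also equivalent to $\sum_c\rho_c\le skH$. So both problems are NP-hard on elementary instances if $k=2$ and $s$ is part of the input, and also if $s=2$ and $k$ is part of the input. This consequence does not use SETH.

### 5.2 Finding a cheapest fleet

When the fleet is unknown, the number of units of each type can carry information as well. This information cannot be changed once the train runs, but it can be read repeatedly.

In the next reduction, the train pumps units back and forth along one fixed vector. It must reverse the flow before a selected cell runs empty. The moments of reversal then reveal the initial inventories.

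**Theorem 2.** *Fix $s,k\ge2$ and $\varepsilon>0$. Under SETH, the optimal value of Minimum Fleet cannot be computed in time $O(n^{sk-2-\varepsilon})$, even on elementary instances.*

**Proof.** Let $\Phi$ be a CNF formula with $v$ variables and $m$ clauses. Put $D=sk-2$ and $N=2^{\lceil v/D\rceil}$. We construct a program of size $O(mN)$ and an integer $H$ such that $\Phi$ is satisfiable if and only if some run has $\sum_c\rho_c\le skH$.

*Encoding assignments.* Define $w\in\Lambda$ by $w_{1j}=-(s-1)$ and $w_{ij}=1$ for $i\ge2$. Let $M=2(s-1)k$. Define cells $c_0,\dots,c_{M-1}$ by concatenating, for $j=1,\dots,k$, the lists

$$(1,j),(2,j),\ (1,j),(3,j),\ \dots,\ (1,j),(s,j),$$

and put $c_M=c_0$. Let $u_h=(-1)^hw$ and $\omega_h=|w_{c_h}|$. The entry of $u_h$ in cell $c_h$ is $-\omega_h$.

For $\xi\in\mathbb Q^{sk}$ and $0\le h\le M$, define the linear forms

$$\eta_h=\frac{\xi_{c_h}}{\omega_h},\qquad \ell_h=\sum_{g<h}(\eta_g+\eta_{g+1}).$$

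Each cell $c$ occurs $|w_c|$ times among $c_0,\dots,c_{M-1}$. Hence

$$\ell_0=0,\qquad \ell_M=2\sum_c\xi_c.\tag{1}$$

The space $\mathcal V=\{\xi:\sum_c\xi_c=0,\ \xi_{c_0}=0\}$ has dimension $D$. On $\mathcal V$ we have $\eta_0=0$, so $\ell_1,\dots,\ell_{M-1}$ determine all $\eta_h$ and thus $\xi$. We can therefore choose a set $I\subseteq\{1,\dots,M-1\}$ of size $D$ such that the forms $\ell_h$ with $h\in I$ are coordinates on $\mathcal V$.

Split the variables of $\Phi$ into $D$ blocks indexed by $I$, adding dummy variables if necessary. Identify the assignments of a block with the numbers $0,\dots,N-1$. For an assignment $X=(X_h)_{h\in I}$, let $\xi(X)\in\mathcal V$ be the point with

$$\ell_h=QX_h\qquad(h\in I).$$

Here $Q>2M+2$ is an integer that depends only on $s$ and $k$. By clearing denominators, we choose it so that all $\eta_h$ are integers at every point $\xi(X)$.

Choose an integer $W=O(N)$ such that $|\xi_c|<W$ and $|\ell_h|<W$ at all these points, for all $c$ and $h$. Put $H=4sW$.

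*Turns.* Let $A^+\subseteq A\subseteq\{-W,\dots,W-1\}$. Put $b(a)=1$ for $a\in A^+$, and $b(a)=0$ otherwise. *Turn $h$* with these sets is the following piece of program.

1. Perform $\mathrm{add}(-Wu_h-Hp_{c_h})$.
2. For $a=-W,\dots,W-1$:
   - perform $\mathrm{add}(0,-b(a)u_h)$;
   - if $a\in A$, perform $\mathrm{switch}$;
   - perform $\mathrm{add}(u_h,(b(a)-1)u_h)$.
3. Perform $\mathrm{reset}$ and $\mathrm{add}(Wu_h+Hp_{c_h})$.

A run enters the turn in mode 0. It must change to mode 1 in exactly one iteration $a_h\in A$. Write $b_h=b(a_h)$. Each earlier iteration adds $u_h$, iteration $a_h$ adds $(b_h-1)u_h$, and each later iteration adds $-u_h$.

If the turn starts at position $z$, then the mode changes at position $z+a_hu_h-Hp_{c_h}$, and the turn ends at position $z+(2a_h+b_h)u_h$. Within the loop, coordinate $c_h$ is smallest when the mode changes.

*The program.* There is one *round* for each clause. It consists of $\mathrm{add}(w)$ followed by turns $0,\dots,M$, with the following sets.

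| Turn | $A$ | $A^+$ |
|---|---|---|
| $h=0$ | $\{-1\}$ | empty |
| $h=M$ | $\{0\}$ | empty |
| $h\in I$ | all $Qx-1$ and $Qx$ with $0\le x<N$ | all $Qx-1$ such that assignment $x$ of block $h$ satisfies the clause |
| other $h$ | $\{-W,\dots,W-1\}$ | empty |

The program has size $O(mN)$.

Fix a run and a round. The position $z$ before turn $h$ is an integer multiple of $w$, so we can define $t_h$ by $z+a_hu_h=t_hu_h$. The turn ends at $(t_h+a_h+b_h)u_h$. Since $u_{h+1}=-u_h$, we obtain

$$a_{h+1}-a_h=t_h+t_{h+1}+b_h\qquad(0\le h<M).\tag{2}$$

At the change of mode in turn $h$, coordinate $c_h$ has the value

$$-H-\omega_ht_h.\tag{3}$$

*From a run to an assignment.* Suppose that a run has $\sum_c\rho_c\le skH$. Put $\xi_c=\rho_c-H$, and evaluate $\eta_h$ and $\ell_h$ at this point. These values are the same for all rounds, and $\ell_M\le0$ by (1).

Consider one round. By (3), the slack $\sigma_h=\eta_h-t_h$ is nonnegative. Summing (2) and using $a_0=-1$ gives

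$$a_h=\ell_h-1+\sum_{g<h}b_g-\sum_{g<h}(\sigma_g+\sigma_{g+1}).\tag{4}$$

Since $a_M=0$ and $\ell_M\le0$, it follows that

$$1+\sum_{g<M}(\sigma_g+\sigma_{g+1})\ \le\ \sum_{g<M}b_g\ \le\ M.\tag{5}$$

By (4) and (5), we have $|a_h-\ell_h|\le M$ for every $h$.

For $h\in I$, define $X_h$ by $a_h\in\{QX_h-1,QX_h\}$. Then $|QX_h-\ell_h|\le M+1<Q/2$, so $X_h$ is the same in all rounds. By (5), every round has a turn with $b_h=1$. For this turn, $h\in I$ and $X_h$ satisfies the clause of the round. Thus $X$ satisfies $\Phi$.

*From an assignment to a run.* Conversely, let $X$ satisfy $\Phi$, and evaluate the forms at $\xi=\xi(X)$. In each round, let $h^*$ be the smallest index in $I$ whose block satisfies the clause. Choose

$$a_h=\ell_h-1\quad(h\le h^*),\qquad a_h=\ell_h\quad(h>h^*).$$

These choices are permitted, and $b_h=1$ holds only for $h=h^*$.

Suppose that the round starts at position zero. Then $t_0=0=\eta_0$, and (2) gives $t_h=\eta_h$ for all $h$. In particular $t_M=a_M=b_M=0$, so the round also ends at zero. By induction, this describes every round.

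Each position of the run has the form $\theta w$ or, within turn $h$, the form $\theta w-Hp_{c_h}$, where $|\theta|\le3W$. In a position of the second form, coordinate $c_h$ is at least the value (3), which is $-H-\xi_{c_h}$. In all other cases, coordinate $c$ is at least $-3sW\ge-H-\xi_c$. Hence $\rho_c\le H+\xi_c$ for all $c$, and so $\sum_c\rho_c\le skH$.

*Running time.* Lemma 2(a) gives an elementary instance with $n=O(mN)$ trips whose optimal value decides $\Phi$. It is constructed in time $N(m+v)^{O(1)}$. We have $D\ge2$ and may assume that $\varepsilon<1$. An algorithm with running time $O(n^{D-\varepsilon})$ would then decide $\Phi$ in time $2^{(1-\varepsilon/D)v}(m+v)^{O(1)}$, whatever the width of the clauses. This contradicts SETH. □

## 6 Solution approach

We return to general instances. The permitted transitions may be arbitrary and may depend on the trip. This includes Model 1 of [3], where they depend only on the contents.

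**Theorem 3.** *Fix the number of trains, the number $s\ge2$ of stations, the number $k$ of types, and the maximum number $L$ of units in a train. Then Given Fleet can be solved in time $\tilde O(n^{(s-1)k})$, and Minimum Fleet in time $\tilde O(n^{sk-1})$. A corresponding circulation, if there is one, is found within the same time.*

**Proof.** We start with Given Fleet and put $d=(s-1)k$. At most $nL$ units are ever used, and surplus units can stay parked. So we may prescribe the numbers $y_j$ exactly and assume that $y_j\le nL$.

*States.* The *events* are the $2n$ arrivals and departures. A *state* is a pair $(q,x)$. Here $q$ lists, for each train, the composition of its most recently started trip, if any. The vector $x\in\mathbb Z^d$ lists the inventories at stations $1,\dots,s-1$. There are $O(1)$ values of $q$.

After a given event, the state also determines the inventories at station $s$. We call the state *admissible* if all inventories are nonnegative. Each event has $O(1)$ moves $(q,x)\to(q',x+u)$, and the list of these moves does not depend on $x$. Circulations correspond to sequences of moves through admissible states. Let $G_\nu$ be the set of states reachable in this way after $\nu$ events.

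The *depth* of a state is the minimum of the $sk$ affine forms

$$x_{ij}\quad(i<s),\qquad y_j-\sum_{i<s}x_{ij}.$$

Let $\Delta$ be $L$ times the number of trains. A move changes the depth by at most $\Delta$. Admissible states have nonnegative depth. States of depth at least $\Delta$ are admissible, because at most $\Delta$ units are under way.

Let $B(r)$ be the set of states with depth in $[0,r\Delta)$. It is a union of $sk$ slabs, one for each form. For fixed $q$, each slab fits in a box with one side $O(r)$ and $d-1$ sides $O(n)$. For the form $y_j-\sum_{i<s}x_{ij}$, this holds after taking the form as a coordinate in place of $x_{1j}$.

*Blocks of events.* Add idle events until the number of events is a power of two. A *block* consists of the events $\nu+1,\dots,\nu+h$, where $h$ is a power of two that divides $\nu$.

For each block and each pair $q,q'$, we compute the set of total displacements of the move sequences from $q$ to $q'$, ignoring admissibility. This set lies in a box of side $O(h)$. It is a union of $O(1)$ sumsets of the corresponding sets for the two halves of the block. A sumset is the support of a convolution, so fast Fourier transforms compute all these sets in total time $\tilde O(n^d)$.

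Consider a state of depth at least $2h\Delta$ at the end of a block of length $h$. Every sequence of $h$ moves that ends in it passes only through admissible states. So the state belongs to $G_{\nu+h}$ exactly when it arises from a state in $G_\nu$ by one of the computed displacements.

In particular, let $3h\le r\le6h$. From $G_\nu\cap B(r)$ we obtain

$$G_{\nu+h}\cap\big(B(r-h)\setminus B(2h)\big)\tag{6}$$

by $O(1)$ convolutions on slabs, in time $\tilde O(hn^{d-1})$.

*Recursion near the boundary.* For a block of length $h$, we compute $G_{\nu+h}\cap B(2h)$ from $G_\nu\cap B(3h)$ as follows. For $h=1$, we try all moves, in time $O(n^{d-1})$. For a block of length $2h$, we successively compute

$$G_\nu\cap B(6h)\ \longrightarrow\ G_{\nu+h}\cap B(5h)\ \longrightarrow\ G_{\nu+2h}\cap B(4h).$$

Each arrow uses one recursive call for the states in $B(2h)$, and uses (6) for the remaining states. The running time therefore satisfies

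$$\mathcal T(2h)\le2\mathcal T(h)+\tilde O(hn^{d-1}),$$

which gives $\mathcal T(h)=\tilde O(hn^{d-1})$.

For the block of all events, $B(2h)$ contains every admissible state. Hence we obtain all reachable final states in time $\tilde O(n^d)$. This decides Given Fleet.

*Recovering a circulation.* The procedure also works backwards in time. Running it backwards from a reachable final state gives an initial state connected to it.

Given connected states at the two ends of a block of length $2h$, we compute the states at its midpoint that are reachable from either end. We choose a common one and recurse on both halves. All states involved lie in a box of side $O(h)$. Restricting the recursion to this box, and treating the deeper states by convolution, takes time $\tilde O(h^d)$. The total over all blocks is $\tilde O(n^d)$.

*Minimum Fleet.* For each $(y_1,\dots,y_{k-1})\in\{0,\dots,nL\}^{k-1}$, find the least sufficient $y_k$, if any, by binary search. Return the cheapest fleet found. This takes time $\tilde O(n^{k-1+d})=\tilde O(n^{sk-1})$. □

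## 7 Conclusions and further research

We examined how far the polynomial-time result of Alfieri et al. can be improved when the order of the units matters and $s,k\ge2$. Under SETH, the optimal exponent is $(s-1)k$ for a given fleet. For a cheapest fleet it lies between $sk-2$ and $sk-1$. We have not closed this remaining factor of $n$.

These are worst-case results, obtained with long timetables and specially chosen capacities and demands. It is essential that no single composition meets all demands. If one does and may be kept throughout, and if the costs are fixed positive constants, then an optimal fleet has bounded size and the network of [3] can be restricted to linear size. With one passenger class and a common maximum train length, every feasible instance has a composition that meets all demands. This explains the role of the two classes in elementary instances.

Further research could determine the exponent when the order of the units is neglected, since our simulation depends on the order. Another question is whether Theorem 3 extends to variable costs with a bounded fleet, where the sumsets would have to be replaced by min-plus convolutions.

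## References

[1] A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay, "SETH-Based Lower Bounds for Subset Sum and Bicriteria Path", *ACM Transactions on Algorithms*, 18(1) (2022).

[2] Z. Ahmad, R. Chowdhury, R. Das, P. Ganapathi, A. Gregory, Y. Zhu, "Fast Stencil Computations using Fast Fourier Transforms", *Proceedings of SPAA* (2021), arXiv:2105.06676.

[3] A. Alfieri, R. Groot, L. Kroon, A. Schrijver, "Efficient Circulation of Railway Rolling Stock", *Transportation Science*, 40(3) (2006): 378-391. Theorem and model numbers refer to the preprint.

[4] W. Czerwiński, Ł. Orlikowski, "Reachability in Vector Addition Systems is Ackermann-complete", *Proceedings of FOCS* (2021).

[5] B. Grimm, R. Hoogervorst, R. Borndörfer, "A Comparison of Models for Rolling Stock Scheduling", arXiv:2312.09697 (2023).

[6] D.S. Hirschberg, "A Linear Space Algorithm for Computing Maximal Common Subsequences", *Communications of the ACM*, 18 (1975): 341-343.

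[7] R. Impagliazzo, R. Paturi, "On the Complexity of k-SAT", *Journal of Computer and System Sciences*, 62 (2001): 367-375.

[8] M. Künnemann, F. Mazowiecki, L. Schütze, H. Sinclair-Banks, K. Węgrzycki, "Coverability in VASS Revisited: Improving Rackoff's Bound to Obtain Conditional Optimality", *Proceedings of ICALP* (2023), arXiv:2305.01581.

[9] M. Pătraşcu, R. Williams, "On the Possibility of Faster SAT Algorithms", *Proceedings of SODA* (2010).

[10] A. Schrijver, "Minimum Circulation of Railway Stock", *CWI Quarterly*, 6 (1993): 205-217.
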